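# Near-Minimax and Asymptotically Optimal Learning in Contextual Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rate and power selection in radio networks can be modeled as a multi-armed bandit (MAB) whose expected reward is unimodal over $A$ ordered arms and over $X$ ordered contexts. The regret bound of Qureshi and Tekin for this model is logarithmic in the horizon $T$, but its coefficient depends on the run of their algorithm and can be linear in $X$. We give one algorithm with two guarantees, both valid for every sequence of contexts. First, its regret is $\tilde O(\min\{\sqrt{XAT},\,A\sqrt T+A^{1/3}T^{2/3}\})$, so the number of contexts costs at most a polylogarithmic factor beyond the second expression. This rate is minimax optimal up to logarithms for all $X,A,T$ when ties between means are allowed, and for $T\ge A^4$ when they are not. Second, its regret is logarithmic in $T$ with a coefficient determined by the means and the arrivals alone. When every context has positive frequency, this coefficient is optimal at generic instances, and it can be smaller than that of Qureshi and Tekin by a factor of order $X$.**

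***Index Terms*—Contextual MAB, unimodal MAB, swap regret, minimax regret, regret lower bounds.**

## I. Introduction

A transmitter without channel state information must learn its parameters from acknowledgments. Its throughput is typically unimodal in the chosen parameter (the arm), and also in side-information such as the available power (the context). Qureshi and Tekin [1] introduced the contextual unimodal MAB for this setting. They proposed the algorithm CUL, and their main theorem bounds its regret on every context sequence by

$$(1+\epsilon)\sum_{x}\sum_{a\in\mathcal N'(x)}\gamma_{x,a}\,\frac{\Delta(x,a)\log T}{d_a(\mu(x,a),\mu^*(x))}+O(\log\log T). \tag{1}$$

The notation is defined in Sections III and V. The numbers $\gamma_{x,a}\in[0,1]$ are probabilities of events in the run of CUL. Setting them all to one gives the coefficient $U$ obtained by learning each context separately.

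Bound (1) leaves open how much unimodality over contexts is worth. CUL borrows confidence bounds from other contexts but never pools their samples, so it learns nothing when each context is seen once. It also never explores one context for the benefit of others. We address both limitations with an algorithm called Pivot and Plan Learning (PPL). Our contributions are the following.

- We prove that PPL has regret $\tilde O(\sqrt{AX_TT})$ on every instance and context sequence, where
$$X_T:=\min\{X,\;A+(T/A)^{1/3}\}.$$
This is the main technical result. Its proof replaces the optimal policy by a family of simpler rules that move between nearby arms.
- We prove a logarithmic bound in which explicit functions of the arrivals replace $\gamma_{x,a}$. Its coefficient never exceeds $U$, and it equals the Graves–Lai constant $C$ when all contexts have positive frequency.
- We prove lower bounds for both guarantees. We also give instances on which the coefficient of $\log T$ is at least $X/4$ for CUL and at most $43$ for PPL.

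Section II discusses earlier work and Section III defines the model. Sections IV and V present and analyze PPL. Section VI contains the lower bounds, Section VII the comparison with CUL, and Section VIII the conclusion. The lemmas are proved in the Appendix.

## II. Related Work

### A. Unimodal and Shape-Constrained Bandits

Combes and Proutiere [2] found the optimal logarithmic regret for a single context. Contexts were added in [1], and [3] gives a Thompson sampling method for rewards that are monotone in the context.

For i.i.d. scalar contexts and monotone rewards, Chatterjee and Sen [4] proved the rate $\tilde\Theta(T^{2/3})$ with two arms. With $A$ arms, the results of Dey et al. [5] give the upper bound $\tilde O((AT)^{2/3})$. They also prove an $\Omega(A^{1/3}T^{2/3})$ lower bound in their monotone model. Our staircase construction in Section VI is of the same type as the constructions in these works.

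For arbitrary arrivals, rounding the means to multiples of $\epsilon$ gives an $\epsilon$-optimal policy with $O(A/\epsilon)$ constant pieces. Exp4 [6] over such policies has regret $\tilde O((AT)^{2/3})$. Our rate is smaller throughout the range $T>A^2$ in which this one is nontrivial. The gain is a factor $A^{1/3}$ once $T\ge A^4$.

### B. Asymptotically Optimal Structured Bandits

The constant $C$ is an instance of the bound of Graves and Lai [7]. General algorithms attain such bounds under regularity conditions, without contexts or with i.i.d. contexts [8]–[10]. Saber et al. [11] treat deterministic arrivals with positive logarithmic frequencies under a known similarity metric.

The second stage of PPL follows the pattern of [8], [9], [12]: solve an estimated allocation problem, test the result, and keep a fallback rule. What we add is a schedule that makes the bound uniform over all arrival sequences and compatible with the minimax rate.

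### C. Swap Regret

Playing a stationary distribution of learned arm-to-arm transformations is the method of [13], [14]. The switching prior comes from [15], and exponential weights along an ordered covariate are used in [16]. The new ingredients here are the tree of transformations, its width-dependent learning rates, and Lemma 1. Table I summarizes the comparison.

**TABLE I. Comparison of PPL With Earlier Algorithms**

| Algorithm | Arrivals | Gap-free regret | Coefficient of $\log T$ |
|---|---|---|---|
| CUL [1] | arbitrary | can be linear at $T=X$ | run-dependent, at most $U$ |
| [4] (monotone, $A=2$) | i.i.d. | $\tilde O(T^{2/3})$ | – |
| [5] (monotone) | i.i.d. | $\tilde O((AT)^{2/3})$ | – |
| Exp4 [6] | arbitrary | $\tilde O((AT)^{2/3})$ | – |
| PPL | arbitrary | $\tilde O(\sqrt{AX_TT})$ | at most $U$; $C$ under positive frequencies |

## III. Problem Formulation

### A. Description of the Model

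The contexts are $\mathcal X=\{1,\dots,X\}$ and the arms are $\mathcal A=\{1,\dots,A\}$, with $A\ge2$. The rewards of pair $(x,a)$ are i.i.d. with unknown mean $\mu(x,a)$ and are independent across pairs. They lie in $[0,K_a]$, where $K_a\in(0,1]$ is known.

In round $t$ the learner sees $x(t)$, selects $a(t)$ and receives $r(t)$. The context sequence is arbitrary and fixed in advance. Neither the sequence nor the horizon is known to the learner.

### B. Joint Unimodality

*Definition 1:* A sequence $v$ is *unimodal* if $v_j\ge\min\{v_i,v_k\}$ whenever $i\le j\le k$. It is *strictly unimodal* if it increases strictly up to its maximum and decreases strictly afterwards. Let $\mathcal M_w$ be the set of matrices with entries $\lambda(x,a)\in[0,K_a]$ whose rows (contexts) and columns (arms) are all unimodal. Define $\mathcal M_s\subset\mathcal M_w$ in the same way with strict unimodality.

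The class of [1] is $\mathcal M_s$. Throughout, $\mathcal M$ denotes either class and is known to the learner.

### C. Definition of the Regret

Let $\mu^*(x)=\max_a\mu(x,a)$ and $\Delta(x,a)=\mu^*(x)-\mu(x,a)$, and let $a_x^*$ be an optimal arm for $x$. The regret is

$$R(T)=\sum_{t=1}^T\Delta(x(t),a(t)).$$

We write $d$ for the Bernoulli Kullback–Leibler divergence and put $d_a(u,v)=d(u/K_a,v/K_a)$. The notation $\tilde O$ hides powers of $\log(XAT)$.

## IV. The Learning Algorithm

PPL has two stages. The first lasts $T_0=A\max\{X-A,0\}^3$ rounds. It starts a fresh copy of PIVOT($n$) at each round $n=1,2,4,\dots$ up to $T_0$. The second stage, PLAN, runs from round $T_0+1$ on.

### A. The PIVOT Stage

Arrange the arms in a balanced binary search tree. The root holds the interval $\mathcal A$, and its *pivot* is a median of that interval. The arms on each side of the pivot are split recursively. Each arm $c$ is then the pivot of exactly one interval $B_c$, and lies in at most $H=\lfloor\log_2A\rfloor+1$ intervals.

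For $b\in B_c$, define

$$D_{c,b}=\{a\in B_c:\min(a,b)\le c\le\max(a,b)\}.$$

The *move* $\phi_{c,b}:\mathcal A\to\mathcal A$ sends every arm of $D_{c,b}$ to $b$ and fixes the others. If $b$ is better than $c$, unimodality ensures that this move harms no arm.

Each node $c$ learns a map $\pi:\mathcal X\to B_c$ that says which move to make in each context. Its prior $\rho_c$ is defined as follows. The value $\pi(1)$ is uniform on $B_c$. With probability $1-1/X$ the value $\pi(x+1)$ copies $\pi(x)$, and otherwise it is redrawn uniformly. Put

$$Q_n=A+(n/A)^{1/3},\qquad \kappa_n=\log_2(4XAn),\qquad \eta=2\sqrt{\kappa_nAQ_n/n}.$$

**Algorithm 1: PIVOT($n$), in round $t$ of the current copy**

1. For each $c$, let $q_{c,t}$ be the law of $\pi(x(t))$ when $\pi$ has probability proportional to
$$\rho_c(\pi)\exp\Big(-\frac{\eta}{|B_c|}\sum_{s<t}\hat\ell_{c,s}(\pi(x(s)))\Big).$$
2. Consider the Markov chain on $\mathcal A$ that draws $c$ uniformly, draws $b\sim q_{c,t}$, and applies $\phi_{c,b}$. Let $p_t$ be its stationary distribution. Select $a(t)\sim p_t$.
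3. For each $c$ and each $b\in B_c$, set
$$\hat\ell_{c,t}(b)=\frac{1-r(t)}{p_t(a(t))}\sum_{a\in B_c}p_t(a)\mathbf 1\{\phi_{c,b}(a)=a(t)\}.$$

The moves at the root lead from every arm to the root pivot and back. Hence the chain is irreducible, and $p_t$ is unique and positive.

### B. The PLAN Stage

For a nonnegative matrix $w$ and a matrix of means $\nu$, define

$$I_{x,b}(w,\nu)=\inf_{\lambda}\sum_{y,a}w(y,a)\,d_a(\nu(y,a),\lambda(y,a)). \tag{2}$$

The infimum is over $\lambda\in\mathcal M$ with $\lambda(x,b)<\max_a\lambda(x,a)$, and $0\cdot\infty=0$. This quantity measures the evidence that $b$ is optimal for $x$. It is nondecreasing, positively homogeneous and superadditive in $w$.

All statistics in this stage use only rounds after $T_0$. Let $N(x,a)$ be the current number of samples and $\hat\mu(x,a)$ their mean, taken to be zero if there are none. Let $\hat a_x$ and $\hat\Delta$ be the best arms and gaps under $\hat\mu$.

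The $n$th visit to a context has *level* $\lfloor\log n\rfloor+1$. The level of a context is that of its latest visit, or zero before its first. Level $k$ *opens* when some context first reaches it. It is *balanced* if every context has level at least $k-\sqrt k$ at that moment.

Each context $x$ that reaches level $k$ has a *plan* $w_k^x$, chosen as follows.

- If $k$ is balanced, one plan is chosen when $k$ opens and is shared by all contexts. It minimizes $\langle w,\hat\Delta\rangle$, to within $1/k$, over $w\in[0,k^{0.1}]^{X\times A}$ with $I_{y,\hat a_y}(w,\hat\mu)\ge1$ for all $y$.
- Otherwise $w_k^x$ is chosen when $x$ reaches level $k$. It solves the same problem with $w$ supported on row $x$ and with only the constraint $y=x$.

If the problem is infeasible, the plan is zero. Define

$$W_k(x,a)=k^{0.9}+\sum_{i\le k}w_i^x(x,a)\le2k^2,\qquad \beta_k=k+(2XA+1)\log(2k^2+1).$$

**Algorithm 2: PLAN, on a visit to $x$ at level $k$**

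1. If $N(x,a)<W_k(x,a)$ for some arm $a$, select such an arm.
2. Otherwise let $\bar N=\min\{N,2k^2\}$ entrywise, and let $\bar\mu(y,a)$ be the mean of the first $\bar N(y,a)$ samples of $(y,a)$. If $I_{x,b}(\bar N,\bar\mu)\ge\beta_k$ for some arm $b$, select such an arm.
3. Otherwise select an arm maximizing $\hat\mu(x,a)+\sqrt{2k/N(x,a)}$.

## V. Regret Analysis of PPL

### A. Preliminaries

Suppose that each context has a unique optimal arm. Let $\mathcal N'(x)$ be the set of arms $a=a_x^*\pm1$ with $K_a>\mu^*(x)$. Define

$$U_x=\sum_{a\in\mathcal N'(x)}\frac{\Delta(x,a)}{d_a(\mu(x,a),\mu^*(x))},\qquad U=\sum_xU_x,$$

$$C=\inf\{\langle w,\Delta\rangle:\ w\ge0,\ I_{x,a_x^*}(w,\mu)\ge1\text{ for all }x\}.$$

We will use the inequality

$$\inf\{\langle w,\Delta\rangle:\ w\ge0\text{ supported on row }x,\ I_{x,a_x^*}(w,\mu)\ge1\}\le U_x. \tag{3}$$

To see it, take $\theta$ slightly below $\mu^*(x)$. Put $w(x,a)=1/d_a(\mu(x,a),\theta)$ for $a=a_x^*$ and for its neighbors with $K_a>\theta$, and zero elsewhere. If $a_x^*$ is suboptimal under $\lambda$, some neighbor $a$ has $\lambda(x,a)\ge\lambda(x,a_x^*)$. Then $\lambda(x,a_x^*)\le\theta$ or $\lambda(x,a)>\theta$, and in either case the sum in (2) is at least one. Letting $\theta\uparrow\mu^*(x)$ proves (3). Summing over $x$ gives $C\le U$.

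Let $L_0(T)$ be the number of balanced levels opened by round $T$. Let $L_x(T)$ be the number of unbalanced levels reached by $x$. These numbers do not depend on the rewards or on the selected arms, and $L_0(T)+L_x(T)\le1+\log T$.

### B. Main Result

*Theorem 1:* For every $\mu\in\mathcal M$ and every context sequence, PPL satisfies the following.

(a) For every $T\ge1$,

$$\mathbb E[R(T)]\le170\,\kappa_T^{5/2}\sqrt{AX_TT}\le170\,\kappa_T^{5/2}\min\big\{\sqrt{XAT},\ A\sqrt T+A^{1/3}T^{2/3}\big\}.$$

(b) If the optimal arms are unique, as they always are in $\mathcal M_s$, then

$$\mathbb E[R(T)]\le C\,L_0(T)+\sum_xU_xL_x(T)+o(\log T),$$

where the remainder is uniform over context sequences.

Since $C\le U$, part (b) gives at most $(U+o(1))\log T$ on every sequence. Say that a sequence has *positive frequencies* if each context appears $\Omega(t)$ times in the first $t$ rounds. Round robin has this property, as does almost every i.i.d. sequence with full support. On such a sequence the levels of the contexts differ by $O(1)$, so all but finitely many levels are balanced. The bound then becomes $(C+o(1))\log T$.

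### C. Proof of Theorem 1

We begin with three lemmas. A *piece* of a map on $\mathcal X$ is a maximal interval on which it is constant.

*Lemma 1:* Let $\mu\in\mathcal M_w$ and let $J\ge1$ be an integer. There are maps $\pi_c:\mathcal X\to B_c$, each with at most $18\cdot2^J+2JA$ pieces, such that for all $(x,a)$,

$$\sum_c\big[\mu(x,\phi_{c,\pi_c(x)}(a))-\mu(x,a)\big]\ge\tfrac14\Delta(x,a)-2H2^{-J}. \tag{4}$$

At accuracy $\epsilon=2^{-J}$, these maps have $\tilde O(A+1/\epsilon)$ pieces, whereas the rounded optimal policy has $O(A/\epsilon)$. This saving is the source of part (a).

*Lemma 2:* The expected regret of Step 2 of PLAN is at most $X$. Outside a set of rounds of expected size at most $XA$, an arm $a$ selected by Step 3 for context $x$ at level $k$ satisfies $\Delta(x,a)\le\sqrt{8k/N(x,a)}$.

*Lemma 3:* Suppose that the optimal arms are unique, and let $\epsilon>0$. There is a random variable $Z$ with $\mathbb E[Z^2]<\infty$, not depending on the context sequence, such that the following hold almost surely for all levels $k\ge Z$.

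(i) The cost $\langle w_k^x,\Delta\rangle$ is at most $C+\epsilon$ if $k$ is balanced, and at most $U_x+\epsilon$ otherwise.

(ii) Step 3 is not used at level $k$.

*Regret of PIVOT.* Consider one copy, run for at most $n$ rounds, and write $Q=Q_n$ and $\kappa=\kappa_n\ge3$. Apply Lemma 1 with $J=\lceil\log_2Q\rceil$. Then $H,J\le\kappa$, and each $\pi_c$ has $s\le36Q+2\kappa Q\le14\kappa Q$ pieces. Since $\rho_c(\pi_c)\ge e^{-1}(XA)^{-s}$,

$$\log(1/\rho_c(\pi_c))\le14\kappa^2Q. \tag{5}$$

Define the gain of a move by

$$g_{c,t}(b)=\sum_{a\in B_c}p_t(a)\big[\mu(x(t),\phi_{c,b}(a))-\mu(x(t),a)\big].$$

Stationarity of $p_t$ has two consequences. First, one step of the chain preserves the expected reward, so

$$\sum_c\sum_{b\in B_c}q_{c,t}(b)g_{c,t}(b)=0. \tag{6}$$

Second, the balance equation at arm $b$ reads

$$\sum_{c:\,b\in B_c}q_{c,t}(b)\,p_t(D_{c,b})=p_t(b)\sum_c\sum_{b'\in B_c}q_{c,t}(b')\mathbf 1\{b\in D_{c,b'}\}\le Hp_t(b). \tag{7}$$

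Let $\mathbb E_t$ denote expectation given the rounds before $t$. Then $\mathbb E_t[\hat\ell_{c,t}(b)]$ equals $-g_{c,t}(b)$ plus a term that does not depend on $b$. Moreover,

$$0\le\hat\ell_{c,t}(b)\le\frac{p_t(D_{c,b})}{p_t(b)}\mathbf 1\{a(t)=b\}+\mathbf 1\{a(t)\in B_c\}.$$

Using (7) and $D_{c,b}\subseteq B_c$, we obtain

$$\sum_{b\in B_c}q_{c,t}(b)\,\mathbb E_t[\hat\ell_{c,t}(b)^2]\le2\sum_{b\in B_c}\frac{q_{c,t}(b)p_t(D_{c,b})^2}{p_t(b)}+2p_t(B_c)\le4H|B_c|\,p_t(B_c). \tag{8}$$

The exponential-weights inequality for nonnegative losses, which follows from $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives

$$\sum_t\Big[\sum_bq_{c,t}(b)\hat\ell_{c,t}(b)-\hat\ell_{c,t}(\pi_c(x(t)))\Big]\le\frac{|B_c|}{\eta}\log\frac1{\rho_c(\pi_c)}+\frac{\eta}{2|B_c|}\sum_{t,b}q_{c,t}(b)\hat\ell_{c,t}(b)^2.$$

Take expectations and sum over $c$. We have $\sum_c|B_c|\le AH$ and $\sum_cp_t(B_c)\le H$. Hence (5), (6) and (8) yield

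$$\mathbb E\sum_t\sum_cg_{c,t}(\pi_c(x(t)))\le\frac{14\kappa^3AQ}{\eta}+2\eta\kappa^2n=11\kappa^{5/2}\sqrt{AQn}.$$

Now average (4) over $a\sim p_t$ and sum over $t$. Since $n\le AQ^3$, the expected regret of the copy is at most

$$44\kappa^{5/2}\sqrt{AQn}+8\kappa n/Q\le48\kappa^{5/2}\sqrt{AQn}. \tag{9}$$

*Part (a).* Every copy started by round $T$ has $n\le\min\{T,T_0\}$, and therefore $Q_n\le X_T$. Summing (9) over powers of two bounds the regret of the first stage by $164\kappa_T^{5/2}\sqrt{AX_TT}$.

If $T>T_0$, then $X_T=X$. All levels up to round $T$ are at most $\bar k:=1+\log T\le\kappa_T$. Step 1 of PLAN is used at most $2XA\bar k^2$ times. By Lemma 2 and the Cauchy–Schwarz inequality, the expected regret of PLAN is at most

$$2XA\bar k^2+X+XA+2\sqrt{8\bar kXAT}.$$

If $XA\le T$, this is at most $6\kappa_T^{5/2}\sqrt{XAT}$. Otherwise the regret is at most $T\le\sqrt{XAT}$. This proves (a).

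*Part (b).* The first stage costs at most $T_0$. By Lemmas 2 and 3(ii), Steps 2 and 3 cost at most

$$X+XA+8\,\mathbb E[Z]\sum_{\Delta(x,a)>0}\frac1{\Delta(x,a)}.$$

If $x$ has level $k$ in round $T$, Step 1 has selected $(x,a)$ at most $W_k(x,a)+1$ times. At a balanced level, each context contributes only its own row of the shared plan, so that plan is paid for at most once. By Lemma 3(i), the regret of Step 1 is at most

$$XA(\bar k^{0.9}+1+Z^2)+(C+\epsilon)L_0(T)+\sum_x(U_x+\epsilon)L_x(T).$$

The remainder in (b) is thus at most $\epsilon(X+1)\bar k+O_\epsilon(\bar k^{0.9})$, uniformly over sequences. Since $\epsilon$ is arbitrary, (b) follows. ∎

## VI. Regret Lower Bounds

### A. Statement

In this section a reward of arm $a$ is $K_a$ times a Bernoulli variable. Call an algorithm *consistent* if, for every $\lambda\in\mathcal M$ and $\alpha>0$, its expected regret is $O(T^\alpha)$ uniformly over context sequences.

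*Theorem 2:*

(a) Let $K_a=1$ for all $a$. For all $X,A,T$, the worst-case expected regret of any algorithm is at least
$$\tfrac1{250}\min\{T,\sqrt{AX_TT}\}\ \text{ over }\mathcal M_w,\qquad \tfrac1{250}\min\{T,\sqrt{XAT},A^{1/3}T^{2/3}\}\ \text{ over }\mathcal M_s.$$

(b) Let $\mu\in\mathcal M$ have unique optimal arms. Suppose that the values $\mu^*(x)$ differ from one another and from every $K_a$. On a sequence with positive frequencies, every consistent algorithm has $\liminf_T\mathbb E[R(T)]/\log T\ge C$.

(c) Let $\mu\in\mathcal M_s$ have positive entries and increasing columns. For each $T$, present the contexts $1,\dots,X$ in consecutive blocks of length $\lfloor T/X\rfloor$. Then every consistent algorithm has $\liminf_T\mathbb E[R(T)]/\log T\ge U$.

The two bounds in (a) have the same order when $T\ge A^4$. Parts (b) and (c) show that both extreme values of the coefficient in Theorem 1(b) are exact. By (c), no logarithmic bound can improve on separate learning for all instances and arrival orders.

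### B. Proof of Theorem 2

*Part (a).* Fix $h\le\min\{X,T\}$ and put

$$n=\lfloor T/h\rfloor,\qquad \delta=\tfrac1{16}\min\{1,\sqrt{Ah/T}\}.$$

Present the contexts $1,\dots,h$ in blocks of length $n$. Row $x\le h$ has mean $v_x$ at every arm except a random arm $b_x$, whose mean is $v_x+\delta\in[1/4,1/2]$. Later rows copy row $h$. In both constructions below, given $b_1,\dots,b_{x-1}$, the arm $b_x$ is uniform on $m\ge\max\{2,A/2\}$ candidates.

We use the averaging argument of [6]. Condition on the earlier blocks and on $b_1,\dots,b_{x-1}$. Let $n_b$ count the selections of $b$ in block $x$. Write $\mathbb E_b$ for expectation when $b_x=b$, and $\mathbb E_0$ when the row is flat. Since $d(v_x,v_x+\delta)\le16\delta^2/3$, Pinsker's inequality gives

$$\mathbb E_b[n_b]\le\mathbb E_0[n_b]+n\sqrt{\tfrac83\delta^2\,\mathbb E_0[n_b]}.$$

We have $n\delta^2\le A/256\le m/128$. By Jensen's inequality, the average of the right side over the candidates is at most $3n/4$. The total expected regret is therefore at least

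$$hn\delta/4\ge\tfrac1{128}\min\{T,\sqrt{AhT}\}. \tag{10}$$

For the first construction, take $h=\min\{X,\lceil(T/A)^{1/3}\rceil\}$, so that $h\delta\le1/4$. Let $v_x=1/4+(x-1)\delta$, and let the $b_x$ be independent and uniform on $\mathcal A$. The rows are unimodal and the columns are nondecreasing. Put $b_x=b_h$ for $x>h$. Adding $\xi(Ax-|a-b_x|)$ to entry $(x,a)$ places the matrix in $\mathcal M_s$ for small $\xi>0$. Expected regret is continuous in $\xi$, so (10) also bounds the worst case over $\mathcal M_s$.

For the second construction, take $h=\min\{X,\lceil A/2\rceil,T\}$ and $v_x=1/4$, and draw the $b_x$ without replacement. The matrix lies in $\mathcal M_w$. The larger of the two choices of $h$ is at least $\min\{T,X_T/3\}$, which proves (a).

*Change of measure.* Let $n(y,a)$ be the expected number of selections of $(y,a)$ under $\mu$ up to some round $T'\le T$. Suppose that $x$ appears $\Omega(T)$ times by then. Fix $\lambda\in\mathcal M$ under which $a_x^*$ is suboptimal for $x$.

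Let $F$ be the event that $a_x^*$ is selected in at least half of these visits. Consistency gives $\mathbb P_\mu(F^c)+\mathbb P_\lambda(F)=O(T^{\alpha-1})$ for every $\alpha>0$. The Bretagnolle–Huber inequality bounds this sum below by $\frac12\exp(-\mathrm{KL}(\mathbb P_\mu,\mathbb P_\lambda))$. With the chain rule for divergence [17, Th. 14.2 and Lemma 15.1], we get

$$\sum_{y,a}n(y,a)\,d_a(\mu(y,a),\lambda(y,a))\ge(1-o(1))\log T. \tag{11}$$

*Part (b).* Assume that the lower limit is finite, and take $T'=T$. Choose a subsequence attaining it along which $n(y,a)/\log T\to w(y,a)$ for every suboptimal pair. Put $w=0$ on optimal pairs, and let

$$G(\lambda)=\sum_{y,a}w(y,a)\,d_a(\mu(y,a),\lambda(y,a)).$$

This function is continuous with values in $[0,\infty]$. Fix $x$. Call $\lambda\in\mathcal M$ an *alternative* if $a_x^*$ is suboptimal for $x$ under $\lambda$ and every entry satisfies $0<\lambda(y,a)<K_a$. By (11), $G\ge1$ on alternatives that agree with $\mu$ at all optimal pairs.

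Let $w_m$ be $w$ with weight $m$ on the optimal pairs. We claim that for each $\zeta\in(0,1)$, $I_{x,a_x^*}(w_m,\mu)\ge1-\zeta$ for all large $m$. Otherwise there are matrices $\lambda_m$ for which the sum in (2) is below $1-\zeta$. We may take them to be alternatives, by applying $v\mapsto(1-\xi)v+\xi\min_aK_a/2$ with small $\xi$. Their entries at the optimal pairs converge to those of $\mu$.

By the distinctness assumption, for large $m$ there is an increasing piecewise linear bijection $\psi_m$ of $[0,1]$ with three properties:

- it fixes every $K_a$;
- it sends $\lambda_m(y,a_y^*)$ to $\mu^*(y)$ for every $y$;
- it converges uniformly to the identity as $m\to\infty$.

Since $\psi_m$ preserves order, $\psi_m\circ\lambda_m$ is an alternative, and so $G(\psi_m\circ\lambda_m)\ge1$. Along a subsequence, $\lambda_m$ and $\psi_m\circ\lambda_m$ have a common limit. This contradicts $G(\lambda_m)<1-\zeta$ and proves the claim. Hence $C\le\langle w,\Delta\rangle/(1-\zeta)$, and (b) follows.

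*Part (c).* Fix $x$ and $a\in\mathcal N'(x)$. Form $\lambda$ from $\mu$ by raising entry $(x,a)$ to $\mu^*(x)+\zeta<K_a$, and then replacing each row $y>x$ by $2^{x-y}\lambda(x,\cdot)$. Then $\lambda\in\mathcal M_s$. Apply (11) at the end of block $x$, where only the term $(x,a)$ is nonzero. Let $\zeta\downarrow0$, multiply by $\Delta(x,a)$, and sum over $x$ and $a$. ∎

## VII. Comparison With CUL

### A. A Separation of Order $X$

Let $X\ge2$ and $A=2$, with $K_a=1$ and Bernoulli rewards. Set

$$\mu(x,1)=0.75+\frac{x}{20X},\qquad \mu(x,2)=0.2+\frac{x}{20X}\ \ (x<X),\qquad\mu(X,2)=0.5.$$

The columns are monotone, as in the applications of [1].

*Proposition 1:* Under round robin arrivals, the expected regret of PPL is at most $(43+o(1))\log T$. That of CUL is at least $(X/4-o(1))\log T$.

*Proof:* Give weight $50$ to all pairs $(x,1)$ and to $(X-1,2)$ and $(X,2)$. If the sum in (2) is below one, Pinsker's inequality puts each of these entries of $\lambda$ within $0.1$ of $\mu$. Then $\lambda(X-1,2)<\lambda(X,2)<0.6$. By unimodality, $\lambda(x,2)<0.6<\lambda(x,1)$ for every $x$. The weights are therefore feasible, and $C\le50(0.55+0.3)<43$. Theorem 1(b) gives the first claim.

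We recall how CUL acts with two arms [1, Sec. V]. Its confidence intervals consist of the $v$ with $N(x,a)\,d(\hat\mu(x,a),v)\le\log t+3\log\log t$, and their upper ends are $u_{x,a}$. In at most $n/3+2$ of any $n$ consecutive visits, it is forced to select the empirical leader. In the other visits, which we call index rounds, it maximizes $\underline u_{x,a}$. This is the minimum of $u_{y,a}$ over $y=x$ and certain contexts $y$ that the intervals indicate to have a larger mean.

By the law of the iterated logarithm, almost surely all intervals contain their means from some round on. From then on, $\underline u_{x,a}$ involves only contexts $y\ge x$, and $\underline u_{x,a}\ge\mu(x,a)$.

Arm 1 is selected infinitely often at each $y$. Otherwise $u_{y,2}\to\mu(y,2)<\mu^*(y)$, and index rounds would select arm 1. If arm 2 is also selected infinitely often, arm 1 is eventually the leader, so late selections of arm 2 require $u_{y,2}\ge\mu^*(y)$. In all cases,

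$$N(y,2)\le\frac{(1+o(1))\log t}{d(\mu(y,2),\mu^*(y))}.$$

It follows that $\liminf u_{y,2}\ge\mu^*(y)$ and $u_{y,1}\to\mu^*(y)$.

For large $T$, some index round in $[T/2,T]$ thus selects arm 1 at $x$. In that round $\underline u_{x,2}\le\mu^*(x)+o(1)$. Since $\mu^*(y)>\mu^*(x)$ for $y>x$, this forces $u_{x,2}\le\mu^*(x)+o(1)$. Hence $N(x,2)\ge(1-o(1))\log T/d(\mu(x,2),\mu^*(x))$.

Fatou's lemma gives expected regret at least $(U-o(1))\log T$. Finally, $d(u,v)\le(u-v)^2/(v(1-v))$ gives $U_x\ge0.16/0.55>1/4$. ∎

The same instance separates the algorithms at $T=X$. With at most one sample per pair, all of CUL's intervals overlap for $t\ge3$. It therefore chooses by tie-breaking alone, and has regret $\Omega(T)$ on this instance or on the one with the arms exchanged. PPL has regret $\tilde O(T^{2/3})$ on both.

### B. Complexity Analysis

The weights in PIVOT form a Markov chain along the contexts, so a forward and a backward pass compute $q_{c,t}$ in $O(X|B_c|)$ operations. Including the stationary distribution, a round takes $O(XA\log A+A^3)$ operations.

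PLAN evaluates (2) over a nonconvex set, and we do not claim that this can be done in polynomial time. If only Theorem 1(a) is needed, PLAN can be reduced to Step 3 after one sample of each pair. The same proof applies, and the whole algorithm then runs in polynomial time.

## VIII. Conclusion

Under joint unimodality, at most $A+(T/A)^{1/3}$ contexts matter for the worst-case regret, up to logarithms and in any arrival order. PPL attains this rate together with an explicit logarithmic bound. That bound is optimal for positive frequencies at generic instances, and for ascending blocks at monotone instances.

Two questions remain open. For the strict class with $T<A^4$, we do not know whether the term $A\sqrt T$ is necessary, because our lower bound for it uses ties. For arrival patterns outside Theorem 2(b) and (c), we have not shown that the coefficient in Theorem 1(b) is optimal, or that it is always at most the run-dependent coefficient in (1).

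## Appendix

### A. Proof of Lemma 1

Fix $c$ and let $G_c(x)=\max_{b\in B_c}\mu(x,b)-\mu(x,c)$. For each arm $b$, fix a context $x_b$ that maximizes column $b$.

Consider a scale $\delta=2^{-j}$ with $1\le j\le J$. Since column $c$ is unimodal, the map $x\mapsto\lfloor\mu(x,c)/\delta\rfloor$ has at most $2/\delta+1$ pieces. On a piece $V$ with value $k$, define the intervals

$$E_b=\{x\in V:\mu(x,b)\ge(k+2)\delta\},\qquad b\in B_c.$$

Keep every $E_b$ with $x_b\in V$. For each endpoint of $V$, also keep a longest $E_b$ containing it, if there is one. A nonempty $E_b$ with $x_b\notin V$ contains an endpoint of $V$, by unimodality of column $b$. The kept intervals therefore cover $\bigcup_bE_b$. Each $x_b$ lies in one piece, so at most $2(2/\delta+1)+A$ intervals are kept at this scale.

If $x$ lies in a kept $E_b$ at scale $\delta$, then $\mu(x,b)>\mu(x,c)+\delta$. If it lies in none, then $G_c(x)<2\delta$.

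For each $x$, take the largest scale at which $x$ is covered. Let $\pi_c(x)$ be the smallest $b$ whose kept interval at that scale contains $x$. If $x$ is never covered, put $\pi_c(x)=c$. The map changes only at boundaries of kept intervals, so its number of pieces is at most

$$1+2\sum_{j=1}^J(4\cdot2^j+2+A)\le18\cdot2^J+2JA.$$

If the largest covering scale is $\delta$, then $G_c(x)<4\delta$, because either $\delta=1/2$ or $x$ is uncovered at scale $2\delta$. Hence one of the following holds:

- (A) $\pi_c(x)=c$ and $G_c(x)<2\cdot2^{-J}$;
- (B) $\mu(x,\pi_c(x))-\mu(x,c)>G_c(x)/4>0$.

Now fix $(x,a)$. Only the at most $H$ nodes with $a\in B_c$ contribute to (4). In case (A), the term is $\mu(x,c)-\mu(x,a)\ge-2\cdot2^{-J}$. In case (B), write $b=\pi_c(x)$. If $a\notin D_{c,b}$, the term is zero. Otherwise $c$ lies between $a$ and $b$, so row unimodality gives $\mu(x,a)\le\mu(x,c)<\mu(x,b)$, and the term is positive.

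Finally, let $c$ be the lowest common ancestor of $a$ and $a_x^*$. Both arms lie in $B_c$, and $c$ lies between them. Thus $\mu(x,a)\le\mu(x,c)$ and

$$\Delta(x,a)=G_c(x)+\mu(x,c)-\mu(x,a).$$

In case (A), the term of this node is at least $\Delta(x,a)-2\cdot2^{-J}$. In case (B), both $b$ and $a_x^*$ are strictly better than $c$, so they lie on the same side of $c$. Then $a\in D_{c,b}$, and the term is at least

$$G_c(x)/4+\mu(x,c)-\mu(x,a)\ge\Delta(x,a)/4.$$

Summing the terms proves (4). ∎

### B. Proof of Lemma 2

Draw the reward sequence of every pair in advance, and let $\hat\mu_s(y,a)$ be the mean of its first $s$ terms. We use the known bound (see [18])

$$\mathbb E\exp\big(s\,d_a(\hat\mu_s(y,a),\mu(y,a))\big)\le s+1.$$

Indeed, by convexity the expectation is largest for rewards in $\{0,K_a\}$. There it is at most $\sum_{i=0}^s\binom si(i/s)^i(1-i/s)^{s-i}\le s+1$.

At level $k$, the matrix $\bar N$ has at most $(2k^2+1)^{XA}$ possible values. By independence, Markov's inequality and a union bound, the probability that

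$$\sum_{y,a}\bar N(y,a)\,d_a(\bar\mu(y,a),\mu(y,a))\ge\beta_k$$

for one of these values is at most $(2k^2+1)^{2XA}e^{-\beta_k}=e^{-k}/(2k^2+1)$. Step 2 can select a suboptimal arm only on this event, since $\mu$ is then admissible in (2). Each context has at most $e^k$ visits at level $k$, and $\sum_{k\ge1}(2k^2+1)^{-1}<1$. This proves the first claim.

Fix $x$ and $k$. By Hoeffding's inequality, the probability that $|\hat\mu_s(x,a)-\mu(x,a)|>\sqrt{2k/s}$ for some $a$ and some $s\le e^k$ is at most $2Ae^{-3k}$. The expected number of affected visits is at most $X\sum_k2Ae^{-2k}\le XA$. On every other visit, the arm $a$ selected by Step 3 satisfies $\mu^*(x)\le\mu(x,a)+2\sqrt{2k/N(x,a)}$. ∎

### C. Proof of Lemma 3

Let $S$ be the least positive integer such that $|\hat\mu_s(y,a)-\mu(y,a)|\le s^{-1/3}$ for all pairs and all $s\ge S$. By Hoeffding's inequality, $S$ has finite moments of every order. Put $Z_0=k_1+2S^2$ and $Z=Z_0^2$. Here $k_1$ is a sufficiently large integer depending only on the instance and on $\epsilon$.

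*Accuracy of the estimates.* For large $i$, level $i$ contains at least $2Ai^2$ visits. A context that has passed such a level has therefore met its quota $W_i$.

Consider a plan $w_i^x$ with $i\ge Z_0$. Its *relevant rows* are all rows if $i$ is balanced, and row $x$ otherwise. When the plan is computed, each pair in these rows has at least

$$(i-\sqrt i-1)^{0.9}\ge(i/2)^{0.9}\ge S$$

samples. From then on, $\hat\mu$ is within $\delta_i:=2i^{-0.3}$ of $\mu$ on these rows. The same holds for $\bar\mu$ at levels $k\ge i$. In particular, $\hat a_y=a_y^*$ and $|\hat\Delta-\Delta|\le2\delta_i$ on the relevant rows.

*Stability of (2).* Let each of $\nu,\nu'$ be either $\mu$ or a matrix of sample means. Suppose that on the support of $w$ these means use at least one sample and are within a sufficiently small $\delta$ of $\mu$. Then, for a constant $M$ depending only on the instance,

$$I_{x,b}(w,\nu')\ge(1-M\delta)\,I_{x,b}(w,\nu)-M\delta\|w\|_1. \tag{12}$$

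To prove this, note that entries with $\mu(y,a)\in\{0,K_a\}$ have exact sample means. For the other entries, write $d(p,v)=f(p,v)-f(p,p)$, where $f(p,v)=-p\log v-(1-p)\log(1-v)$. Suppose that $p$ and $p'$ are within $O(\delta)$ of a fixed point of $(0,1)$. Then $f(p',v)\ge(1-O(\delta))f(p,v)$ uniformly in $v$, and $f(p',p')=f(p,p)+O(\delta)$. Summing with weights $w$ and taking the infimum gives (12).

*Proof of (i).* For balanced levels, fix $w^\circ$ with cost at most $C+\epsilon/2$ that satisfies all constraints in the definition of $C$ strictly. Such a matrix exists by homogeneity. For unbalanced levels, use (3) to fix a strictly feasible $w^\circ$ on row $x$ with cost at most $U_x+\epsilon/2$.

By (12), $w^\circ$ is feasible in the problem defining $w_i^x$ whenever $i\ge Z_0$. Hence

$$\langle w_i^x,\Delta\rangle\le\langle w^\circ,\Delta\rangle+1/i+4\delta_iXAi^{0.1}.$$

The last two terms sum to at most $\epsilon/2$ when $k_1$ is large.

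*Proof of (ii).* Suppose that a visit to $x$ at level $k\ge Z$ reaches Step 2. Let $j$ be the lowest current level of any context. Let $\mathcal G$ be the set of levels $i\in[Z_0,k]$ that are unbalanced or smaller than $j$.

Every other level $i\in[Z_0,k]$ is balanced, and so satisfies $j\le i\le j+\sqrt k$. Since $Z_0\le\sqrt k$, we have $|\mathcal G|\ge k-2\sqrt k$.

Let $e_x$ be the indicator matrix of row $x$. Then

$$\bar N\ge k^{0.9}e_x+\sum_{i\in\mathcal G}w_i^x. \tag{13}$$

On row $x$, this holds because Step 1 did not apply. On any other row, only balanced levels in $[Z_0,j-1]$ contribute, and every context has met its quotas for those levels. Truncation does not affect the inequality, because all these quotas are at most $2k^2$.

By (12), $I_{x,a_x^*}(w_i^x,\bar\mu)\ge1-O(i^{-0.2})$ for each $i\in\mathcal G$. Let $\Delta_{\min}$ be the smallest positive gap, and take $k_1$ large enough that $\delta_k\le\Delta_{\min}/4$. Any $\lambda$ under which $a_x^*$ is suboptimal for $x$ then differs from $\bar\mu$ by at least $\Delta_{\min}/4$ somewhere in row $x$. Pinsker's inequality gives $I_{x,a_x^*}(e_x,\bar\mu)\ge\Delta_{\min}^2/8$.

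By (13) and superadditivity,

$$I_{x,a_x^*}(\bar N,\bar\mu)\ge\frac{\Delta_{\min}^2}{8}k^{0.9}+k-2\sqrt k-O(k^{0.8})\ge\beta_k$$

when $k_1$ is large. Thus Step 2 selects an arm, and Step 3 is not reached. ∎
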